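# Distributed Estimation of the Quadratic Functional under Communication Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ machines observes an independent noisy copy of a Gaussian mean $\theta$ and may communicate $b$ bits. The goal is to estimate $\|\theta\|^2$. Under a logarithmic condition on $m\vee b$, we determine the minimax risk over Euclidean balls up to universal constants. We do so for one-round protocols with private randomness, for one-round protocols with public randomness, and for arbitrary blackboard protocols. The three answers differ polynomially. In contrast to the centralized problem, the risk can be polynomially larger than the parametric rate plus the rate given by signal detection. A second round of communication can reduce the risk by a factor of the dimension, and further rounds gain only a constant. We also obtain the rates for $\int f^2$ over Sobolev ellipsoids. The main tool is a bound on the Fisher information that an interactive protocol carries about the variance of a Gaussian prior.

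## 1 Introduction

The squared norm of a signal is the basic example of a nonlinear statistical functional. When all the data are in one place, its minimax theory is classical (Bickel and Ritov, 1988; Donoho and Nussbaum, 1990; Collier et al., 2017). The risk is the sum of a parametric term and the fourth power of the smallest detectable signal size. In this paper we ask what replaces this rule when the data are spread over machines that can exchange few bits.

Estimation of the whole parameter under such constraints is well understood, both for a Gaussian mean (Zhang et al., 2013; Braverman et al., 2016; Barnes et al., 2020) and for a smooth function (Zhu and Lafferty, 2018; Szabó and van Zanten, 2020; Cai and Wei, 2022). Zhu and Lafferty close their paper by asking for the minimax risk, and for optimal protocols, for the sum of squares of a normal mean.

The closest subsequent work concerns testing. Acharya et al. (2020) and Szabó et al. (2023) study the detection of $\theta\neq0$, and the latter find the sharp thresholds for one-round protocols. Under local privacy, Butucea et al. (2023) show that sequential interaction helps in estimating the integrated square of a density. Hadar et al. (2019) find the interactive cost of estimating a correlation between two parties. To our knowledge, the question of Zhu and Lafferty has remained open.

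Suppose that machine $j\le m$ observes $X_j\sim N(\theta,I_d/n)$, where $\|\theta\|\le r$. Write
$$\bar b=b\wedge d,\qquad \kappa=\frac{d}{mn\bar b}.$$
The quantity $\kappa$ is the variance per coordinate that results from spreading the budget evenly over the coordinates. We show that the minimax squared error for $\|\theta\|^2$ is of order
$$\rho_\star=\min\Big\{r^4,\ \frac{r^2}{mn}+\min\Big(\frac d{mn^2},\ \psi_\star\Big)\Big\},\tag{1.1}$$
where, for private-coin, public-coin and interactive protocols respectively,
$$\psi_{\rm priv}=r^2\kappa+d\kappa^2,\qquad \psi_{\rm pub}=r^2\kappa+\bar b\kappa^2,\qquad \psi_{\rm int}=(r^2\wedge d\kappa)\,\kappa+\bar b\kappa^2 .$$
Apart from the trivial bound $r^4$, there are three regimes.

- A *local regime*, where $\psi_{\rm int}\ge d/(mn^2)$. The risk is $r^2/(mn)+d/(mn^2)$, and it is optimal for each machine to describe only $\|X_j\|^2$.
- An *intermediate regime*, where $\psi_{\rm int}<d/(mn^2)$ and $r^2\le d\kappa$. The risk is $r^2\kappa+\bar b\kappa^2$. One round with a shared seed attains it, and interaction does not help.
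- A *feedback regime*, where $\psi_{\rm int}<d/(mn^2)$ and $r^2>d\kappa$. Two rounds attain the optimal risk $r^2/(mn)+d\kappa^2$. With one round, $d\kappa^2$ must be replaced by $\min\{r^2\kappa,\,d/(mn^2)\}$.

For example, let $n=r=b=1$ and $m\ge d$. The optimal one-round risk is of order $d/m$, and the optimal interactive risk is of order
$$\frac dm\quad(m\le d^2),\qquad \frac{d^3}{m^2}\quad(d^2\le m\le d^3),\qquad \frac1m\quad(m\ge d^3).$$
The classical rule, applied with the public-coin detection threshold, would predict $1/m+d^2/m^2$. At $m=d^2$ this is too small by a factor of $d$.

As in Zhu and Lafferty (2018), the lower bounds use Gaussian priors. The usual arguments show that a short transcript cannot be informative about all $d$ coordinates. That does not suffice here, because an interactive protocol can learn a direction and then spend its whole budget on it. We bound the information about the prior variance directly, using a fourth-derivative inequality that is additive over machines.

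Section 2 defines the protocols. Section 3 states the results, including the rates over Sobolev ellipsoids, and proves the lower bounds. Section 4 gives matching protocols. The Fisher information bound and a reduction lemma are proved in the appendix.

## 2 Problem formulation

In the white noise model, machine $j$ observes $dY_j(t)=f(t)\,dt+n^{-1/2}dW_j(t)$ on $[0,1]$, with independent Wiener processes $W_j$. In the trigonometric basis this becomes
$$X_{ij}\sim N(\theta_i,1/n),\qquad i\ge1,\quad j=1,\dots,m,$$
and $\int f^2=\|\theta\|^2=:Q$. We consider the Sobolev ellipsoid $\Theta(\alpha,c)=\{\theta:\sum_i i^{2\alpha}\theta_i^2\le c^2\}$ and, in the $d$-dimensional model, the ball $\mathbb B_d(r)=\{\theta\in\mathbb R^d:\|\theta\|\le r\}$.

A central machine forms $\hat Q$ from the transcript $W$ and from all random seeds, which are independent of the data. There are three nested classes of protocols.

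- $\Gamma_{\rm priv}$: machine $j$ sends one message $\Pi_j(X_j,U_j)$ of $b_j$ bits, and the seeds $U_j$ are independent. The algorithm of Zhu and Lafferty (2018) is of this type.
- $\Gamma_{\rm pub}$: the same, with one seed $U$ common to all machines.
- $\Gamma_{\rm int}$: the machines share a seed and write bits on a blackboard. The seed and the earlier bits determine who writes next, and each bit may depend on these and on the writer's data. The number of rounds is unrestricted.

The *sum constraint* allows $B=mb$ bits in total. The *individual constraint* allows $b$ bits per machine. For $\star\in\{{\rm priv},{\rm pub},{\rm int}\}$, let
$$R_\star(\Theta)=\inf_{\Gamma_\star}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\big(\hat Q-\|\theta\|^2\big)^2 .$$
We prove lower bounds under the sum constraint and upper bounds under the individual constraint, so the results hold for both. Constants in $\lesssim$ and $\asymp$ are universal unless stated otherwise. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

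## 3 Minimax rates and lower bounds

**Theorem 3.1.** *For all positive integers $d,m,b$, all $n,r>0$ and each class $\star$,*
$$R_\star(\mathbb B_d(r))\gtrsim\rho_\star .$$
*There is a universal constant $C_0$ such that if*
$$m\vee b\ge C_0\log\big(nr^2/\sqrt d\big),\tag{3.1}$$
*then $R_\star(\mathbb B_d(r))\asymp\rho_\star$. The interactive rate is attained in two rounds.*

**Remark 3.1.** Condition (3.1) is vacuous when $nr^2\le\sqrt d$. Some logarithmic condition is needed, since an estimator that takes $2^{mb}$ values given the seeds has risk $\gtrsim r^44^{-mb}$. For $b\ge d$, all three rates reduce to the centralized rate $\min\{r^4,\ r^2/(mn)+d/(mn)^2\}$.

**Remark 3.2.** The fourth powers of the detection thresholds of Szabó et al. (2023) are $\min\{d/(mn^2),\bar b\kappa^2\}$ for public coins and $\min\{d/(mn^2),d\kappa^2\}$ for private coins. These parts of the one-round lower bounds are theirs. We reprove them, in part because our private seeds are visible to the central machine. The terms $r^2\kappa$ and $(r^2\wedge d\kappa)\kappa$ have no counterpart in signal detection.

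**Theorem 3.2.** *Fix $\alpha,c>0$ with $\alpha\ne1/2$. Let $n\ge1$ and $m\vee b\ge C\log^3(2mn)$ for a sufficiently large $C=C(\alpha,c)$. With constants depending on $\alpha$ and $c$,*
$$R_\star(\Theta(\alpha,c))\asymp\frac1{mn}+(mn)^{-\frac{8\alpha}{4\alpha+1}}+\min\Big\{(mn^2)^{-\frac{4\alpha}{4\alpha+1}},\ \phi_\star\Big\},$$
*where*
$$\phi_{\rm priv}=(mnb)^{-\frac{8\alpha}{4\alpha+3}},\qquad \phi_{\rm pub}=\phi_{\rm int}=(m^2n^2b)^{-\frac{2\alpha}{2\alpha+1}}.$$
*For $\alpha=1/2$ the lower bound holds, and the upper bound holds up to a factor $\log^6(2mn)$.*

**Remark 3.3.** Let $\alpha\ge1/4$ and $\alpha\ne 1/2$. The parametric rate $1/(mn)$ is attainable exactly when $m\lesssim n^{4\alpha-1}$ or the budget satisfies
$$b\gtrsim(mn)^{\frac{3-4\alpha}{8\alpha}}\ \ \text{(private)},\qquad b\gtrsim(mn)^{\frac{1-2\alpha}{2\alpha}}\ \ \text{(public or interactive)}.$$
For bounded $n$ and $b$, the classical elbow at $1/4$ therefore moves to $3/4$ or to $1/2$. Butucea et al. (2023) find these two values for non-interactive and interactive private mechanisms. Here a shared seed is enough for the better one.

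### 3.1 Proof of the lower bounds

By rescaling, we take $n=1$ throughout the proof of Theorem 3.1. Write $X_j=\theta+Z_j$. The following bound is the core of the argument.

**Theorem 3.3.** *Let $\theta\sim N(0,\tau I_d)$ with $\tau>0$. Partition $(\mathbb R^d)^m$ into at most $2^B$ measurable product sets $A_{1w}\times\dots\times A_{mw}$, and let $W$ be the index of the set containing $(X_1,\dots,X_m)$. The Fisher information about $\tau$ in $W$ satisfies*
$$I(\tau)\lesssim md+\frac{B}{\tau+1/m}.$$

Once the seed is fixed, the transcripts of a $B$-bit blackboard protocol define such a partition. Averaging over the seed, the bound holds throughout $\Gamma_{\rm int}$.

The next lemma converts a bound on $I(\tau)$ into a bound on the risk.

**Lemma 3.1.** *There is a universal $d_0$ with the following property. Let $P$ be an orthogonal projection of rank $k\ge d_0$, and let $\theta\sim N(0,\tau P)$. Suppose the estimator's observations have Fisher information at most $\bar I$ for $\tau\in[\tau_0/2,\tau_0]$, where*
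$$4k\tau_0\le r^2,\qquad \tau_0^2\bar I\le k/24 .$$
*Then its maximal risk over $\mathbb B_d(r)$ is $\gtrsim k^2\min\{\tau_0^2,1/\bar I\}$.*

First compare $\theta=re_1$ with $\theta=(r-h)e_1$, where $h=r\wedge m^{-1/2}$. The Kullback–Leibler divergence for the full data is at most $1/2$, and the values of $Q$ differ by at least $rh$. Hence
$$R_\star\gtrsim\min\{r^4,r^2/m\}.\tag{3.2}$$
If $d\le2d_0$, then $\psi_\star\lesssim r^2/m+1/m^2$ and (3.2) already gives $R_\star\gtrsim\rho_\star$. So assume $d>2d_0$. It remains to prove $R_\star\gtrsim\min\{r^4,d/m,\psi_\star\}$. Below, $\epsilon$ is a small universal constant.

**1. Interactive protocols.** The full data have Fisher information $\frac d2(\tau+1/m)^{-2}\le md/(\tau+1/m)$. We may therefore replace $B$ by $m\bar b=d/\kappa$ in Theorem 3.3. Take $P=I$ and
$$\tau_0=\epsilon\min\{r^2/d,\ m^{-1/2},\ \kappa\},\qquad \bar I=C\Big(md+\frac{d}{\kappa(\tau_0+1/m)}\Big).$$
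Then $\tau_0^2\bar I\le C(\epsilon^2+\epsilon)d$, so Lemma 3.1 applies. Using $d\kappa/m=\bar b\kappa^2$, we have
$$d^2\tau_0^2\gtrsim\min\Big\{r^4,\frac dm,d\kappa^2\Big\},\qquad 
\frac{d^2}{\bar I}\gtrsim\min\Big\{\frac dm,\ \bar b\kappa^2+\min\Big(r^2\kappa,\frac{d\kappa}{\sqrt m},d\kappa^2\Big)\Big\}.$$
Now $d\kappa/\sqrt m$ is the geometric mean of $d/m$ and $d\kappa^2$, and $\psi_{\rm int}\le2d\kappa^2$. Both expressions are thus $\gtrsim\min\{r^4,d/m,\psi_{\rm int}\}$.

When $b\ge d$ the three rates agree, so from now on $b\le d$.

**2. One round, public coins.** Case 1 suffices if $r^2\le d\kappa$ or $\kappa^2\ge1/m$. Assume neither holds. Then $b/d=1/(m\kappa)>\kappa$, and
$$\tau:=\frac{r^2\wedge b}{4d}\ge\frac\kappa4 .$$

Fix the seed. Split $Z_j=Z_j'+Z_j''$ into independent $N(0,I/2)$ parts and reveal $Z_j'$ to the central machine. Let $\mathcal J_j(x)$ be the Fisher information matrix about $x$ in the message $\Pi_j(x+Z_j'')$. For every $x$,
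$$0\preceq\mathcal J_j(x)\preceq2I,\qquad \operatorname{tr}\mathcal J_j(x)\le4b_j.\tag{3.3}$$
The first bound is data processing. The second is a trace bound of the type in Barnes et al. (2020), and follows by averaging (A.2) below over the messages.

Let $V$ be the score for $\theta$ of the messages given $(Z_j')_j$. Given $\theta$ and $(Z_j')_j$, it is centered with covariance $\sum_j\mathcal J_j(x_j)$, where $x_j=\theta+Z_j'$. If $\theta\sim N(0,\tau I)$, then given $x_j$ the vector $\theta$ has mean $\tau x_j/(\tau+\frac12)$ and covariance at most $\tau I$. By (3.3),
$$\mathbb E\langle\theta,V\rangle^2=\sum_j\mathbb E\,\theta^{\top}\mathcal J_j(x_j)\theta\le4\tau^2md+4\tau B.\tag{3.4}$$

To keep the prior inside the ball, put $y=\|\theta\|^2/(d\tau)$ and $\chi(y)=1\wedge(2-y/2)_+$. Let $\pi$ be proportional to $\chi(y)^2$ times the $N(0,\tau I)$ density. Then $\pi$ is supported in $\mathbb B_d(r)$, and by Markov's inequality it is at most twice the Gaussian density. Also $\mathbb E_\pi\|\theta\|^2\ge d\tau/2$ if $d_0$ is large. The function
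$$S_0=\frac{\operatorname{div}(\theta\pi)}{\pi}=d-\frac{\|\theta\|^2}\tau+\frac{4y\chi'(y)}{\chi(y)}$$
satisfies $\mathbb E_\pi S_0^2\lesssim d$. Integration by parts in $\theta$ gives
$$\mathbb E_\pi\big[(\hat Q-Q)(S_0+\langle\theta,V\rangle)\big]=2\,\mathbb E_\pi\|\theta\|^2 .$$
Apply Cauchy–Schwarz and (3.4). Since $d\le4\tau B$ and $\tau^2md\le\tau B$,
$$\mathbb E_\pi(\hat Q-Q)^2\gtrsim\frac{d^2\tau^2}{d+\tau^2md+\tau B}\gtrsim\frac{d^2\tau}B=\frac14\min\Big\{r^2\kappa,\frac dm\Big\}.$$
The prior does not depend on the seed, so we may average over it. As $\psi_{\rm pub}\le2r^2\kappa$ here, the claim follows.

**3. One round, private coins.** By case 2, we need only show $R_{\rm priv}\gtrsim\min\{r^4,d/m,d\kappa^2\}$. If $\kappa>1$, then $b\kappa^2>d/m$ and case 1 suffices. Assume $\kappa\le1$.

Reveal $Z_j'$ as before, and now average $\mathcal J_j$ over the seed $U_j$. The bounds (3.3) persist and give $\|\mathcal J_j\|_F^2\le8b_j$. Let $J_j(\theta)=\mathbb E\,\mathcal J_j(\theta+Z_j')$ and $J=\sum_jJ_j$. Let $P$ project onto the $k=\lceil d/2\rceil$ lowest eigenvectors of $J(0)$. Their eigenvalues are at most $8B/d$, so $\|PJ(0)P\|_F^2\le64B^2/d$. Take $\theta\sim N(0,\tau P)$ with
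$$\tau\le\tau_0=\epsilon\min\{r^2/d,\ m^{-1/2},\ \kappa/\sqrt d\}.$$

Let $L=\prod_jp_j$ be the likelihood of the messages given the seeds and $(Z_j')_j$, and let $\Delta_P=\operatorname{tr}(P\nabla^2)$. By the heat equation, the score for $\tau$ is the conditional expectation, given the observations, of half of
$$\frac{\Delta_PL}{L}=\sum_j\frac{\Delta_Pp_j}{p_j}+\sum_{j\ne l}\langle P\nabla\log p_j,\ P\nabla\log p_l\rangle .$$
Each $\Delta_Pp_j/p_j$ is a conditional expectation of $4\|PZ_j''\|^2-2k$, which is centered with variance $8k$. Given $\theta$, the machines are independent and their scores are centered. Hence
$$I(\tau)\lesssim md+\mathbb E\|PJ(\theta)P\|_F^2 .$$

We compare $J_j(\theta)$ with $J_j(0)$ entry by entry. For bounded $h$, Bessel's inequality gives $\|\nabla_\theta\mathbb E h(\theta+Z_j')\|^2\le2\,\mathbb Eh(\theta+Z_j')^2$. The Gaussian Poincaré inequality then gives
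$$\mathbb E\|J_j(\theta)-\mathbb EJ_j(\theta)\|_F^2\le16\tau b_j .$$
The $\chi^2$ divergence of $N(0,\frac12I+\tau P)$ from $N(0,\frac12I)$ is $(1-4\tau^2)^{-k/2}-1\lesssim\tau^2d$, because $\tau^2d\le\epsilon^2$. By Cauchy–Schwarz, $\|\mathbb EJ_j(\theta)-J_j(0)\|_F^2\lesssim\tau^2d\,b_j$. Therefore
$$I(\tau)\lesssim md+\frac{B^2}d+mB(\tau+\tau^2d)\lesssim md+\frac{B^2}d=md+\frac d{\kappa^2}.$$
The second step uses $mB\tau\le\sqrt m\,B\le md+B^2/d$ and $mB\tau^2d\le md\kappa\le md$. Lemma 3.1 now gives $R_{\rm priv}\gtrsim\min\{r^4,d/m,d\kappa^2\}$. This proves the lower bounds in Theorem 3.1.

**4. Sobolev ellipsoids.** Return to general $n\ge1$. Define
$$e(d)=\frac d{(mn)^2}+\min\Big\{\frac d{mn^2},\ \frac{d^2}{m^2n^2b}\Big\},$$
with the last entry replaced by $d^3/(mnb)^2$ for private coins. Then $2e(d)\le e(2d)\le8e(d)$ and $e(1)\le2$. Let $D$ be the least power of two with $e(D)\ge D^{-4\alpha}$, so that $e(D)\asymp D^{-4\alpha}$. Solving for the crossing point term by term gives
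$$D^{-4\alpha}\asymp(mn)^{-\frac{8\alpha}{4\alpha+1}}+\min\Big\{(mn^2)^{-\frac{4\alpha}{4\alpha+1}},\ \phi_\star\Big\}.\tag{3.5}$$

The ellipsoid contains $\mathbb B_d(cd^{-\alpha})$. On this ball the remaining coordinates are pure noise, which each machine can generate from its seed. Theorem 3.1 gives $R_\star\gtrsim D^{-4\alpha}$ at $d=D$ and $R_\star\gtrsim1/(mn)$ at $d=1$. This is the lower bound in Theorem 3.2.

## 4 Achievability

### 4.1 High-level idea

Again let $n=1$. The statistic $\|X_j\|^2-d$ is unbiased for $Q$ with variance $2d+4Q$. Averaging it over the machines gives risk $(d+r^2)/m$.

To do better, the central machine must multiply measurements from different machines. With private seeds, it takes the inner product of two independent estimates of $\theta$. With a public seed, a group of machines can measure the same $b$ random directions, a device used for testing by Acharya et al. (2020). For estimation, the size of the groups matters. About $d/r^2$ machines suffice to resolve a direction, and the others are better spent on new directions.

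Once $\theta$ has been roughly estimated, the main error in $Q$ is linear in the estimation error. A second round measures that one linear functional. This is a one-step correction, related to the two-stage private estimator of Butucea et al. (2023).

### 4.2 Algorithm

We begin with a dithered one-bit quantizer for unbounded inputs.

**Lemma 4.1.** *Let $T$ have density $g(t)=\frac12(1+|t|)^{-2}$, and put*
$$q(x)=\frac{\mathbf 1\{T<x\}-\mathbf 1\{T<0\}}{g(T)} .$$
*Then $\mathbb Eq(x)=x$ and $\mathbb Eq(x)^2\le(1+|x|)^3$.*

*Proof.* The two expectations equal $\int_0^x dt$ and $|\int_0^x dt/g(t)|$. ∎

The central machine knows $T$ from the seed, so it recovers $q(x)$ from one bit. Every use of $q$ has a fresh threshold.

The next lemma handles a scalar with a large range by localization and refinement. See Cai and Wei (2020) and Lau and Scarlett (2026) for schemes of this kind.

**Lemma 4.2.** *Suppose the machines hold i.i.d. variables $S_j$ with mean $\mu\in[-\Lambda,\Lambda]$, variance at most $1$ and fourth central moment at most $15$. Let $\omega=1/100$, and suppose $\arg\mathbb Ee^{i\omega S_j}\equiv\beta+\gamma\mu$ modulo $2\pi$, where $\beta$ and $\gamma\in[\omega/2,\omega]$ are known. Then a protocol in $\Gamma_{\rm priv}$ estimates $\mu$ with mean squared error $\lesssim(1+\Lambda)^3/m$. If $m\vee b\ge C_0\log\Lambda$, the error can be made $\lesssim1/m$.*

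*Proof.* Averaging the $q(S_j)$ gives the first claim, and also the second when $\Lambda\le2$. Let $\Lambda>2$.

If $b\ge C_0\log\Lambda$, machine $j$ sends the integer $k_j\in[-\Lambda,\Lambda]$ nearest to $S_j$, and the bit for $q(S_j-k_j)$. Since $|S_j-k_j|\le1+|S_j-\mu|$, the variable $k_j+q(S_j-k_j)$ is unbiased with bounded variance.

If $m\ge C_0\log\Lambda$, form three groups of $\lfloor m/3\rfloor$ machines. Each machine in the first group sends $\xi_j(S_j)$, where $\xi_j$ is a $\pm1$ telegraph process drawn from its seed, with $\mathbb E\xi_j(x)\xi_j(y)=e^{-|x-y|}$. Let $\hat y$ maximize the average of $\xi_j(S_j)\xi_j(y)$ over integers $y\in[-\Lambda,\Lambda]$.

This average has mean $\mathbb Ee^{-|S_j-y|}$. The mean is at least $e^{-2}$ if $|y-\mu|\le1$, by Jensen's inequality. It is at most $e^{-5}+1/25$ if $|y-\mu|\ge10$, by Chebyshev's inequality. By Hoeffding's inequality, $|\hat y-\mu|\le10$ except with probability $(2\Lambda+1)e^{-c'm}$, for a universal $c'>0$.

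The other two groups send random signs with conditional means $\cos\omega S_j$ and $\sin\omega S_j$. Since $|\mathbb Ee^{i\omega S_j}|\ge1/2$, their averages determine $\gamma\mu$ modulo $2\pi$ with an angular error $\delta$ satisfying $\mathbb E\delta^2\lesssim1/m$. Choose the representative nearest to $\gamma\hat y$, divide by $\gamma$, and clip to $[-\Lambda,\Lambda]$. When $|\hat y-\mu|\le10$, the error is at most $4|\delta|/\gamma$. The other event contributes $\lesssim\Lambda^3e^{-c'm}\lesssim1/m$ if $C_0$ is large. ∎

**Algorithm.** Given $(d,r,m,b)$, use whichever of the following has the smallest risk bound within the permitted class, or output $0$ if $r^4$ is smaller still. In B and C, a *frame* is a uniformly random orthonormal system $u_1,\dots,u_{\bar b}$. A machine using the frame sends the bits for $q_{jl}=q(\langle u_l,X_j\rangle)$, $l\le\bar b$.

- **A. Local norms.** Apply Lemma 4.2 to $S_j=(\|X_j\|^2-d)/s$, where $s^2=2d+4r^2$, and multiply the result by $s$.
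- **B. Independent frames.** Each machine uses its own frame, which yields $\tilde X_j=(d/\bar b)\sum_lq_{jl}u_l$. Let $\hat\theta$ and $\hat\theta'$ be the averages of $\tilde X_j$ over two disjoint sets of $\lfloor m/3\rfloor$ machines. Output $\langle\hat\theta,\hat\theta'\rangle$.
- **C. Shared frames.** Let $k=\lfloor(m/2)\wedge(d/r^2)\rfloor$. Form $\lfloor m/(2k)\rfloor$ groups of $2k$ machines, with one independent frame per group. Within a group, let $\hat y_l$ and $\hat y_l'$ be the averages of $q_{jl}$ over its two halves. Output the average over groups of $(d/\bar b)\sum_l\hat y_l\hat y_l'$.
- **D. Two rounds.** Run B and put $a=\hat\theta+\hat\theta'$. The unused machines apply Lemma 4.2 to $S_j=\langle a/\|a\|,X_j\rangle$ with $\Lambda=r$, giving $\hat\mu$ (take $\hat\mu=0$ if $a=0$). Output $\|a\|\hat\mu-\langle\hat\theta,\hat\theta'\rangle$.

### 4.3 Analysis

**Protocol A.** The second and fourth cumulants of $\|X_j\|^2$ are $2d+4Q$ and $48(d+4Q)$, which gives the moment conditions of Lemma 4.2. Also
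$$\mathbb Ee^{it\|X_j\|^2}=(1-2it)^{-d/2}\exp\Big(\frac{itQ}{1-2it}\Big),$$
which gives the phase condition with $\gamma=\omega/(1+4\omega^2/s^2)$. The range is $\Lambda=r^2/s\le r^2/\sqrt d$. Under (3.1), the risk is $\lesssim(d+r^2)/m$.

This proves the upper bound if $r^2>d$. It also does so if $m<8$, since $\psi_\star\ge d/m^2$. Assume from now on that $r^2\le d$ and $m\ge8$. For a uniform unit vector $u$ we have $\mathbb E\langle u,x\rangle^{2p}\le C_p(\|x\|^2/d)^p$, so each moment of $\langle u,X_j\rangle$ is bounded by a constant.

We use one further fact. Complete a frame to a random orthonormal basis. The variables $\langle v,u_l\rangle\langle x,u_l\rangle$ are exchangeable and have a fixed sum, so they are nonpositively correlated. Hence
$$\operatorname{Var}\sum_{l\le\bar b}\langle v,u_l\rangle\langle x,u_l\rangle\le3\bar b\,\|v\|^2\|x\|^2/d^2 .\tag{4.1}$$

**Protocol B.** We have $\mathbb E[\tilde X_j\mid X_j]=X_j$. For a unit vector $v$, (4.1), Lemma 4.1 and Cauchy–Schwarz give
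$$\operatorname{Var}\langle v,\tilde X_j\rangle\le1+\frac{3\,\mathbb E\|X_j\|^2}{\bar b}+\frac{d^2}{\bar b}\,\mathbb E\big[\langle v,u_1\rangle^2(1+|\langle u_1,X_j\rangle|)^3\big]\lesssim\frac d{\bar b}.$$
So $\hat\theta$ and $\hat\theta'$ are independent and unbiased, with covariance $\preceq C\kappa I$. Their inner product has mean $Q$ and variance $\lesssim r^2\kappa+d\kappa^2=\psi_{\rm priv}$.

**Protocol C.** Given the frame of a group, all the $\hat y_l$ and $\hat y_l'$ are independent. They have mean $y_l=\langle u_l,\theta\rangle$ and variance $\lesssim(1+|y_l|)^3/k$. The group's estimate is therefore unbiased. By (4.1) and $k\le d/r^2$, its variance is
$$\lesssim\frac{r^4}{\bar b}+\frac{r^2d}{\bar bk}+\frac{d^2}{\bar bk^2}\lesssim\frac{d^2}{\bar bk^2}.$$
Averaging over groups gives risk $\lesssim d^2/(\bar bkm)\lesssim r^2\kappa+\bar b\kappa^2=\psi_{\rm pub}$. This equals $\psi_{\rm int}$ when $r^2\le d\kappa$.

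**Protocol D.** It remains to treat $\Gamma_{\rm int}$ when $r^2>d\kappa$ and $d\kappa^2\le d/m$. The second inequality implies $m\vee b\ge d^{2/3}$, while $\Lambda=r\le\sqrt d$. So either $d$ is bounded or the logarithmic condition of Lemma 4.2 holds. Given the first round, the $S_j$ are normal with variance one, and in both cases $\hat\mu$ has conditional mean squared error $\lesssim1/m$. Now
$$\hat Q-Q=\big(\|a\|\hat\mu-\langle a,\theta\rangle\big)-\langle\hat\theta-\theta,\hat\theta'-\theta\rangle .$$
Since $1/m\le\kappa$, the risk is
$$\lesssim\frac{r^2+d\kappa}m+d\kappa^2\lesssim\frac{r^2}m+\psi_{\rm int}.$$
This completes the proof of Theorem 3.1.

**Sobolev ellipsoids.** Let $D=2^L$ be as in (3.5), so that $L\lesssim\log(2mn)$. For $0\le l\le L$, the block $\{2^l\le i<2^{l+1}\}$ has dimension $d_l=2^l$ and radius $r_l=c2^{-l\alpha}$. Put
$$w_l=\tfrac18\big[(l+1)^{-2}+(L-l+1)^{-2}\big],\qquad\text{so that }\sum_l w_l\le1 .$$
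If $m\ge b$, give $\lfloor w_lm\rfloor$ machines to block $l$. Otherwise give it $\lfloor w_lb\rfloor$ bits on every machine. The hypothesis of Theorem 3.2 ensures (3.1) for each block. The one-round protocols estimate the block's squared norm with risk
$$\lesssim w_l^{-2}\Big(\frac{r_l^2}{mn}+e(d_l)+x_l\Big),\qquad x_l=\min\Big\{\frac{d_l}{mn^2},\frac{r_l^2d_l}{mnb}\Big\}.$$

Add these estimates and apply Minkowski's inequality. The omitted tail contributes a squared bias $\lesssim D^{-4\alpha}$. Any term that decays geometrically from either end of $\{0,\dots,L\}$ is summable against $w_l^{-1}$. This applies to $r_l^2/(mn)$ and to $e(d_l)\le2^{l-L}e(D)$.

If $\alpha>1/2$, then $x_l\lesssim2^{-l(2\alpha-1)}/(mn)$. If $\alpha\le1/2$, then $x_l\le2^{-(L-l)(1-2\alpha)}x_L$. Moreover $x_L\le r_L^4+e(D)\lesssim D^{-4\alpha}$, because $r^2d/(mnb)\le r^4+d^2/(mnb)^2$.

For $\alpha\ne1/2$ the risk is thus $\lesssim1/(mn)+D^{-4\alpha}$. For $\alpha=1/2$ we lose at most $(\sum_lw_l^{-1})^2\lesssim\log^6(2mn)$. This proves Theorem 3.2.

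Two questions are left open. One is the exact rate at $\alpha=1/2$. The other is the cost of adapting to the radius. The group size in protocol C is tuned to $r$, and this cost would govern estimation of the unsquared norm uniformly over a ball.

## Appendix A: Proofs of Lemma 3.1 and Theorem 3.3

### A.1 Proof of Lemma 3.1

Clip $\hat Q$ to $[0,4k\tau_0]$. This does not increase the loss when $Q\le4k\tau_0$, and all such $\theta$ lie in $\mathbb B_d(r)$.

The van Trees inequality (Gill and Levit, 1995) states that $\mathbb E(\hat\tau-\tau)^2\ge(\mathbb EI(\tau)+\int\lambda'^2/\lambda)^{-1}$ for an absolutely continuous prior density $\lambda$ that vanishes at the ends of its interval. Take the squared-cosine prior on $[\tau_0/2,\tau_0]$, for which $\int\lambda'^2/\lambda=16\pi^2/\tau_0^2$. For large $d_0$,
$$\mathbb E(\hat Q-k\tau)^2\ge v:=\frac{k^2}{\bar I+16\pi^2/\tau_0^2}\ge12k\tau_0^2 .$$
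Since $\mathbb E(Q-k\tau)^2\le2k\tau_0^2$, we get $\mathbb E(\hat Q-Q)^2\ge v/2-2k\tau_0^2$.

On the event $Q>4k\tau_0$ the loss is at most $Q^2$. By the chi-square tail bound, this event contributes at most $k\tau_0^2$ for large $d_0$. The maximal risk is therefore at least $v/2-3k\tau_0^2\ge v/4$. ∎

### A.2 Gaussian measures of sets

Let $A\subset\mathbb R^d$ have positive Lebesgue measure and let $0\le s<1$. For $\zeta\sim N(0,(1-s)I)$, put $p(s,x)=\mathbb P(x+\zeta\in A)$. Let $\bar\zeta$ and $\Sigma$ be the mean and covariance of $\zeta$ conditioned on this event. Up to a quadratic in $x$, the function $\log p$ is a log-Laplace transform. Hence
$$\nabla\log p=\frac{\bar\zeta}{1-s},\qquad\nabla^2\log p=\frac{\Sigma}{(1-s)^2}-\frac I{1-s},\tag{A.1}$$
and $\nabla^4\log p$ is $(1-s)^{-4}$ times the fourth conditional cumulant.

Jensen's inequality gives $e^{\langle a,\bar\zeta\rangle}\le e^{(1-s)\|a\|^2/2}/p$ for all $a$. Optimizing over $a$,
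$$\|\nabla\log p\|^2\le\frac{2\log(1/p)}{1-s}.\tag{A.2}$$

For $M\succeq0$, write $\Delta_M=\operatorname{tr}(M\nabla^2)$. The fourth cumulant contracted with $M\otimes M$ equals the conditional variance of $(\zeta-\bar\zeta)^\top M(\zeta-\bar\zeta)$ minus $2\operatorname{tr}[(M\Sigma)^2]$. Dropping the variance gives
$$\Delta_M^2\log p\ \ge\ -2\|M\|^2\,\Big\|\nabla^2\log p+\frac I{1-s}\Big\|_F^2 .\tag{A.3}$$

Finally, $\log(1/p)=O(1+\|x\|^2)$, and the conditional moments of $\|\zeta\|$ are bounded by constants times powers of $d+\log(1/p)$. So all derivatives of $\log p$ grow at most polynomially in $x$, locally uniformly in $s$. This justifies the differentiations and integrations by parts below.

### A.3 Two lemmas

The first lemma is a form of the Bayesian Bhattacharyya bound (Van Trees, 1968).

**Lemma A.1.** *Let $e^g$ be a smooth probability density bounded by a multiple of a Gaussian density, and suppose the derivatives of $g$ grow at most polynomially. Let $F(\theta)=\|\theta-\theta_1\|^2$ for a fixed $\theta_1$. Under this density, for every fixed $M\succeq0$,*
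$$\operatorname{Var}F\ge4\operatorname{tr}M-2\,\mathbb E\operatorname{tr}[(M\nabla^2g)^2]+\mathbb E\,\Delta_M^2g .$$

*Proof.* Let $G=e^{-g}\Delta_Me^g=\Delta_Mg+\nabla g^\top M\nabla g$. Integrating by parts twice gives $\mathbb E[Gh]=\mathbb E\Delta_Mh$. Thus $\mathbb EG=0$, $\mathbb E[GF]=2\operatorname{tr}M$, and
$$\mathbb EG^2=\mathbb E\Delta_MG=\mathbb E\big[\Delta_M^2g+2\operatorname{tr}[(M\nabla^2g)^2]+2\nabla g^\top M\nabla\Delta_Mg\big].$$
One more integration by parts gives $\mathbb E[\nabla g^\top M\nabla\Delta_Mg]=-\mathbb E\Delta_M^2g$. Now use $\operatorname{Var}F\ge2\operatorname{Cov}(F,G)-\operatorname{Var}G$. ∎

To apply Lemma A.1 to a posterior, we need its Hessian to be nearly constant. The second lemma arranges this by revealing side information. Choosing a good time along a Brownian path is an idea from stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022).

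Let $\theta\sim N(0,tI)$ with $0<t\le3$. Write $X_j=\theta+Z_j(1)$, where the $Z_j(\cdot)$ are independent standard Brownian motions. Let $W$ be as in Theorem 3.3, with null cells discarded, and let $p_{jw}$ be the function of Section A.2 for the set $A_{jw}$. Define
$$v_j(s)=\nabla\log p_{jW}(s,\theta+Z_j(s)),\qquad H_j(s)=\nabla^2\log p_{jW}(s,\theta+Z_j(s)).$$

**Lemma A.2.** *There exist $s'\in[\frac14,\frac12]$, $u\in[\frac12,\frac34]$ and $\nu\in[t/32,t/4]$ with the following property. Let $Y=\theta+\eta$, where $\eta\sim N(0,\nu I)$ is independent of everything else. Put $H=\sum_jH_j(u)$ and $\mathcal G=\sigma\big(W,Y,Z_j(s'),Z_j(u):j\le m\big)$. Then*
$$-\mathbb E\operatorname{tr}H\le8B,\qquad\sum_j\mathbb E\|H_j(u)\|_F^2\le32B,\qquad\mathbb E\big\|H-\mathbb E[H\mid\mathcal G]\big\|_F^2\le64B(1+mt).$$

*Proof.* Given $\theta$ and the paths up to time $s$, the event $W=w$ has probability $\prod_jp_{jw}(s,\theta+Z_j(s))$. The conditional entropy of $W$ is at most $B$, so (A.2) gives
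$$\sum_j\mathbb E\|v_j(s)\|^2\le8B\qquad(s\le3/4).\tag{A.4}$$
By (A.1) and $\mathbb E\|Z_j(1)-Z_j(s)\|^2=(1-s)d$, we have $\mathbb E\operatorname{tr}H_j(s)=-\mathbb E\|v_j(s)\|^2$. This proves the first bound for every $u\le3/4$.

Each $p=p_{jw}$ satisfies $(\partial_s+\frac12\Delta)p=0$, and hence
$$(\partial_s+\tfrac12\Delta)\big(p\,\|\nabla\log p\|^2\big)=p\,\|\nabla^2\log p\|_F^2 .$$
Given $\theta$, the factors $p_{lw}(s,\theta+Z_l(s))$ with $l\ne j$ are independent of each other and of $Z_j$, and their means do not depend on $s$. Multiplying by these factors, taking expectations and summing over $w$ gives
$$\frac d{ds}\mathbb E\|v_j(s)\|^2=\mathbb E\|H_j(s)\|_F^2 .$$
By (A.4), some $u\in[\frac12,\frac34]$ satisfies the second bound.

For the third bound, let $\mathcal F_s$ be generated by $\theta$, $W$ and all paths up to time $s$. Because $\{W=w\}$ is a product event, the futures of the paths are independent given $\mathcal F_s$. Moreover, the future of $\theta+Z_j$ has a law that depends only on $W$ and $\theta+Z_j(s)$. So for $s\le u$, the martingale $N_j(s)=\mathbb E[H_j(u)\mid\mathcal F_s]$ has the form
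$$N_j(s)=\Phi_j\big(s,\ \theta+Z_j(s),\ W\big)$$
for a deterministic function $\Phi_j$.

Divide $[\frac14,\frac12]$ into $\lceil1/t\rceil$ equal intervals. Martingale increments are orthogonal, so one interval $[s,s']$ satisfies
$$\sum_j\mathbb E\|N_j(s')-N_j(s)\|_F^2\le32tB .\tag{A.5}$$
Write $Z_j(s)=(s/s')Z_j(s')+\eta_j$. The bridge variable $\eta_j$ is $N(0,\nu I)$ with $\nu=s(s'-s)/s'\in[t/32,t/4]$, and it is independent of $(\theta,W,Z_j(s'))$. For each $j$ separately, replacing $\eta_j$ by $\eta$ therefore preserves the joint law of these variables. So the $\mathcal G$-measurable matrix
$$\tilde N_j=\Phi_j\big(s,\ Y+(s/s')Z_j(s'),\ W\big)$$
satisfies $\mathbb E\|N_j(s')-\tilde N_j\|_F^2=\mathbb E\|N_j(s')-N_j(s)\|_F^2$. By Cauchy–Schwarz and (A.5),
$$\mathbb E\Big\|\sum_j\big(N_j(s')-\tilde N_j\big)\Big\|_F^2\le32\,mtB .$$
Given $\mathcal F_{s'}$, the matrices $H_j(u)-N_j(s')$ are independent and centered. Their sum has mean square at most $32B$. Hence $\mathbb E\|H-\sum_j\tilde N_j\|_F^2\le64B(1+mt)$, and $\mathbb E[H\mid\mathcal G]$ predicts $H$ at least as well. ∎

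### A.4 Proof of Theorem 3.3

We first show that for a prior variance $t\le3$,
$$I(t)\lesssim md+B/t+mtB .\tag{A.6}$$

**Step 1: reduction to a posterior variance.** Take $u$, $Y$ and $\mathcal G$ from Lemma A.2. Let $\theta_1=\mathbb E[\theta\mid Y]$ and $F=\|\theta-\theta_1\|^2$. Then $\theta-\theta_1\sim N(0,\sigma I)$, where $\sigma=t\nu/(t+\nu)\ge t/33$. Given $\theta$, this vector is $N\big(\frac\sigma t\theta,\ \sigma(1-\frac\sigma t)I\big)$ and is independent of $W$. Therefore
$$\mathbb E\Big[\frac{F-d\sigma}{2\sigma^2}\ \Big|\ \theta,W\Big]=\frac{\|\theta\|^2-dt}{2t^2}.$$
The conditional expectation of the right side given $W$ is the score for $t$. Since $W$ is $\mathcal G$-measurable,
$$4\sigma^4I(t)\le\operatorname{Var}\mathbb E[F\mid\mathcal G]=2d\sigma^2-\mathbb E\operatorname{Var}(F\mid\mathcal G).\tag{A.7}$$

**Step 2: choice of $M$.** Given $\mathcal G$, the log-density of $\theta$ is
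$$g(\theta)=-\frac{\|\theta-\theta_1\|^2}{2\sigma}+\sum_j\log p_{jW}(u,\theta+Z_j(u))+\text{const}.$$
Thus $\nabla^2g=-K+\tilde H$, where
$$K=I/\sigma-\mathbb E[H\mid\mathcal G],\qquad\tilde H=H-\mathbb E[H\mid\mathcal G].$$
Integration by parts gives $K=\mathbb E[\nabla g\nabla g^\top\mid\mathcal G]\succeq0$. Define $M$ by applying the function $\lambda\mapsto\min\{4\sigma^2,\lambda^{-2}\}$ to $K$. This matrix is $\mathcal G$-measurable, and it is small in the directions that the protocol has measured accurately.

For an eigenvalue $\lambda$ of $K$ and the corresponding eigenvalue $\mu$ of $M$,
$$4\mu-2\mu^2\lambda^2\ge2\sigma^2(3-2\sigma\lambda).$$
For $x=\sigma\lambda\ge1/2$, this is the inequality $x^{-2}\ge3-2x$. For $x<1/2$, the left side is at least $8\sigma^2$. Summing over eigenvalues,
$$4\operatorname{tr}M-2\operatorname{tr}[(MK)^2]\ge2d\sigma^2+4\sigma^3\,\mathbb E[\operatorname{tr}H\mid\mathcal G].\tag{A.8}$$

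**Step 3: the remaining terms.** Since $\tilde H$ is centered given $\mathcal G$ and $\|M\|\le4\sigma^2$,
$$\mathbb E\big[\operatorname{tr}[(M\nabla^2g)^2]\ \big|\ \mathcal G\big]\le\operatorname{tr}[(MK)^2]+16\sigma^4\,\mathbb E\big[\|\tilde H\|_F^2\mid\mathcal G\big].$$
The fourth derivative of $g$ is a sum over machines. Applying (A.3) to each summand, with $1-u\ge1/4$, gives
$$\Delta_M^2g\ge-64\sigma^4\sum_j\big(\|H_j(u)\|_F^2+16d\big).$$
Insert these two bounds and (A.8) into Lemma A.1, take expectations, and use Lemma A.2. We obtain
$$\mathbb E\operatorname{Var}(F\mid\mathcal G)\ge2d\sigma^2-32\sigma^3B-C\sigma^4\big(B+mtB+md\big).$$
The leading term cancels in (A.7). As $\sigma\ge t/33$ and $B\le3B/t$, this proves (A.6).

**Step 4: all values of $\tau$.** If $\tau\ge m^{-1/2}$, even the full data have Fisher information at most $d/(2\tau^2)\le md$.

Let $\tau<m^{-1/2}$. Split each $Z_j=Z_j'+Z_j''$ into independent $N(0,I/2)$ parts, and let $\bar Z'$ be the average of the $Z_j'$. The differences $D_j=Z_j'-\bar Z'$ have a law free of $\tau$, and they are independent of $\theta$, $\bar Z'$ and the $Z_j''$. Moreover,
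$$\sqrt2\,(X_j-D_j)=\sqrt2\,(\theta+\bar Z')+\sqrt2\,Z_j'' .$$
Given $(D_j)_j$, this is the original model with prior variance $t=2\tau+1/m\le3/\sqrt m$, and the cells of $W$ are still product sets.

Revealing $(D_j)_j$ can only increase the Fisher information, and $dt/d\tau=2$. Since $mt\le9/t$, (A.6) gives
$$I(\tau)\lesssim md+\frac Bt\le md+\frac B{\tau+1/m}.\qquad∎$$
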